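# ASYMPTOTIC OPTIMALITY OF WINDOW FLOW CONTROL IN JACKSON NETWORKS WITH CONCAVE SERVICE RATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Admission to a single-class Jackson network is controlled so as to maximize throughput, subject to a bound $N$ on the time-average population. The service rate at each node is a non-decreasing concave function of its queue length, and the routing is arbitrary. The controller may observe the complete state and history of the network. For a single input stream, it is shown that a window policy, which uses only the total population, meets the same constraint and attains at least the fraction $1-20N^{-1/4}$ of the throughput of any causal policy. The bound does not involve the number of nodes, the routing or the rates.

With $m$ controlled streams, constant-rate Poisson input attains the fraction $1-20(m/N)^{1/4}$ of every feasible throughput vector. For one stream and multiserver stations, there is a corresponding result under a hard constraint on mean delay, provided the permitted delay exceeds the transit time through the empty network. The proof combines a concentration inequality for networks out of equilibrium with the upcrossing inequality for ergodic averages. An example shows that the exponent $1/4$ cannot be replaced by one larger than $1/2$. The best exponent is not determined.

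CONSTRAINED OPTIMIZATION; WINDOW FLOW CONTROL; CONWIP; JACKSON NETWORKS; CAUSAL POLICIES; ENTROPY METHOD; UPCROSSING INEQUALITY

## 1. Introduction

Beutler and Ross [5] developed a theory of semi-Markov decision processes with a time-average constraint, and applied it to the admission of customers to an exponential queue. Their closing example shows that, under a bound on mean delay, a window rule maximizes throughput among *all* causal policies. The present paper takes up the same question for a network of queues.

In a network, a controller who sees where the customers are can do strictly better than any window. We shall show that, when service rates are non-decreasing and concave, the relative advantage vanishes as the permitted mean population $N$ grows. It is at most $20N^{-1/4}$ in every such Jackson network. The network may change arbitrarily with $N$: it may have many more nodes than customers, feedback loops, many bottlenecks, and any number of widely separated time scales. Thus a constrained decision problem of arbitrary dimension is solved asymptotically by a one-dimensional rule of the form found in [5].

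Section 2 treats networks fed by time-varying Poisson streams, and ends with a concentration inequality for the population. In Section 3 we use that inequality to compare an arbitrary causal policy, acting on $m$ input streams, with constant-rate Poisson input. Section 4 specializes to window flow control, first under a population constraint and then, for multiserver stations, under a delay constraint. It closes with a network in which windows lose a fraction at least $1/(11\sqrt N)$. We have not closed the gap between the exponents $1/4$ and $1/2$. Nor have we optimized the constant, so the upper bound is informative only for $N>20^4$. Its interest lies in its uniformity.

Windows are already known to be optimal for networks in a narrower sense. Lazar [12], Robertazzi and Lazar [15], and Bovopoulos and Lazar [8] proved them optimal among policies that depend only on the current total population. Such policies preserve product form, so that the network can be replaced by a single equivalent queue. The same class serves as the benchmark in recent work on learning admission control [1], and in manufacturing the window rule is known as CONWIP [20]. Outside this class, product form is lost. Guarantees for simple policies against fully dynamic ones are known for a single multiserver queue [4]. They are also known for closed networks with $N$ units and $K$ stations, where the ratio $N/(N+K-1)$ of [3] approaches one only when $N$ is large compared with $K$. We know of no earlier guarantee that tends to one uniformly over networks.

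Two difficulties must be overcome. A controller might profit by modulating its input, for instance in resonance with a loop of the network. It might also profit by reacting to the random services. A convexity property excludes the first possibility. For the second, we show that the recent input of any policy can be approximated from below using an amount of information that depends on neither the network nor the policy. The concentration inequality then limits the value of that information.

We now describe the model. There are nodes $1,\dots,K$, and the index $0$ denotes the exterior. The state is $x\in\mathbb Z_+^K$, with population $|x|=\sum_i x_i$. We write $e_i$ for the unit vectors and put $e_0=0$. Node $i$ completes services at rate $\mu_i(x_i)$. The customer served then moves to $j\in\{0,\dots,K\}$ with probability $p_{ij}$, and the exterior is accessible from every node. Customers enter through *gates* $1,\dots,m$. One admitted through gate $k$ joins node $j\ge1$ with probability $q_{kj}$. For a function $f$ of the state, let

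$$S_kf(x)\triangleq\sum_{j=1}^K q_{kj}f(x+e_j),\qquad D_if(x)\triangleq\sum_{j=0}^K p_{ij}f(x-e_i+e_j)-f(x), \tag{1.1}$$

with $D_if(x)=0$ when $x_i=0$. The generator of the services is

$$\mathscr Gf(x)\triangleq\sum_i\mu_i(x_i)D_if(x). \tag{1.2}$$

A *causal policy* $\boldsymbol u$ admits customers at stopping times of some filtration, each through a gate chosen on the basis of the past. The state process $X(t)$ is adapted and right-continuous, and starts from a fixed state. We require that the laws of the network hold relative to the filtration. That is, transfers from $i$ to $j$ occur singly with intensity $\mu_i(X_i(t-))p_{ij}$, and a customer admitted through gate $k$ joins node $j$ with probability $q_{kj}$, conditionally on all preceding events. Several admissions may be made at one instant, including the instant of a service completion. They are then carried out in succession, after the completion.

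Let $A_k(s,t]$ be the number of admissions through gate $k$ during $(s,t]$. We assume that it has finite mean, but impose no stationarity and no bound on the admission rate. A restriction such as admitting only from a given offered stream merely selects a subclass of these policies. The *throughput vector* $R(\boldsymbol u)$ and the *average population* $L(\boldsymbol u)$ are defined by

$$R_k(\boldsymbol u)\triangleq\liminf_{t\to\infty}t^{-1}EA_k(0,t],\qquad L(\boldsymbol u)\triangleq\limsup_{t\to\infty}t^{-1}E\int_0^t|X(s)|\,ds, \tag{1.3}$$

and the *constraint* is

$$L(\boldsymbol u)\le N. \tag{1.4}$$

Two special classes will be used. A *Poisson policy* feeds the gates with independent Poisson streams of constant rates $\lambda=(\lambda_1,\dots,\lambda_m)$. Its stationary mean population, which is given by Jackson's product form [11], is denoted by $\Lambda(\lambda)$. We put $\Lambda(\lambda)=\infty$ if there is no stationary distribution. When $m=1$, a *window policy* $\boldsymbol g$ with peak rate $\beta$ admits customers at the intensity

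$$g(x)=\begin{cases}\beta&|x|<n\\ \xi\beta&|x|=n\\0&|x|>n\end{cases} \tag{1.5}$$

for some integer $n\ge0$ and some $\xi\in[0,1)$. This is the form of Theorem 4.4 of [5], applied to the total population.

## 2. Networks with Poisson input

This section concerns inputs that do not react to the network. The following assumption is in force throughout the paper.

**Hypothesis 2.1.** Each $\mu_i$ is non-decreasing and concave on $\mathbb Z_+$, with $\mu_i(0)=0<\mu_i(1)$.

Single-server, multiserver and infinite-server stations all qualify. The increments $\delta_i(n)\triangleq\mu_i(n+1)-\mu_i(n)$ are non-negative and non-increasing, and $\mu_i(n)/n$ is non-increasing. The total service rate is at most $\mu^*|x|$, where $\mu^*=\max_i\mu_i(1)$. This bound justifies the uses of Dynkin's formula below. By the *drift* of a process we mean the integrand in that formula.

Fix a horizon $H>0$. A *schedule* $a=(a_1,\dots,a_m)$ is a vector of non-negative step functions on $[0,H]$. Let $Y(t)$ be the state of the network when the gates receive independent Poisson streams of rates $a_k(t)$. Unless otherwise indicated, $Y(0)=0$. For $\varepsilon>0$ define

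$$f_t(x)\triangleq E\big[|Y(H)|\,\big|\,Y(t)=x\big],\qquad \psi_t(x)\triangleq E\big[e^{-\varepsilon|Y(H)|}\,\big|\,Y(t)=x\big], \tag{2.1}$$

and let $F(a)\triangleq f_0(0)$. Both functions in (2.1) are annihilated by

$$\partial_t+\mathscr G+\sum_k a_k(t)(S_k-1). \tag{2.2}$$

We use the standard construction of a *second-class customer* (see, for example, [9], Section 3.5). Given the path of $Y$, let $I(t)$ move from $i\ge1$ to $j$ at rate $\delta_i(Y_i(t))p_{ij}$, and be absorbed at $0$. Since $\mu_i(n)+\delta_i(n)=\mu_i(n+1)$, the process $Y+e_I$ evolves as the network with one additional customer. The next lemma includes a version of the familiar fact that an earlier service cannot delay departures (compare [2]).

**Lemma 2.2.** For all $t$, $x$ and $i\ge1$,

$$D_if_t(x)\le0,\qquad D_i\psi_t(x)\ge0, \tag{2.3}$$

$$f_t(x)\le f_t(x+e_i)\le f_t(x)+1,\qquad e^{-\varepsilon}\psi_t(x)\le\psi_t(x+e_i)\le\psi_t(x). \tag{2.4}$$

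Let $\gamma_k(t)$ be the probability that a second-class customer entering by gate $k$ at time $t$ is present at time $H$. Then $\gamma_k$ is positive, continuous and non-decreasing, with $\gamma_k(H)=1$.

*Proof.* Given the path of $Y$, let $\chi_i(t)$ be the probability that $I(H)\ne0$ when $I(t)=i$. Thus $\chi_0=0$. Put $w_i=\chi_i-\sum_jp_{ij}\chi_j$ for $i\ge1$. The backward equation for $I$ is $\chi_i'=\delta_i(Y_i)w_i$, and therefore

$$-w_i'=-\delta_i(Y_i)w_i+\sum_{j\ge1}p_{ij}\delta_j(Y_j)w_j,\qquad w_i(H)=p_{i0}\ge0.$$

The off-diagonal coefficients are non-negative, so this system preserves non-negativity when solved backward from $H$. Hence $w_i\ge0$, and $\chi_i$ is non-decreasing.

For $c(n)=n$ or $c(n)=e^{-\varepsilon n}$, adding a customer at $i$ at time $t$ changes the conditional mean of $c(|Y(H)|)$ by

$$E\big[\chi_i(t)\{c(|Y(H)|+1)-c(|Y(H)|)\}\,\big|\,Y(t)=x\big].$$

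Now (2.3) follows from $w_i\ge0$, and (2.4) from $0\le\chi_i\le1$. Finally, $\gamma_k=E\sum_jq_{kj}\chi_j$, and $\chi_j\ge e^{-\mu^*H}$ for $j\ge1$.

We next show that modulating a Poisson input is of no benefit. Comparisons of this type go back to a conjecture of S. M. Ross [17]. They were obtained for a single server by Rolski [16], and for stations in series by Chang, Chao and Pinedo [10]. Arbitrary routing is needed here, so we give a proof.

Write $z=(k,r)$ for an arrival at gate $k$ at time $r$, and $\int dz$ for summation over $k$ and integration over $r$. Let $F^z$ and $F^{zz'}$ be the values of $F$ when one or two such arrivals are added to the input. Along a segment of schedules $a+\theta b$,

$$\frac{dF}{d\theta}=\int b(z)(F^z-F)\,dz,\qquad \frac{d^2F}{d\theta^2}=\iint b(z)b(z')(F^{zz'}-F^z-F^{z'}+F)\,dz\,dz'. \tag{2.5}$$

To see this, condition on the number of arrivals and differentiate the resulting series term by term. This is legitimate because $|Y(H)|$ is at most that number. The same formulas hold for $Ee^{-\varepsilon|Y(H)|}$.

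**Lemma 2.3.** $F$ is a convex function of the schedule.

*Proof.* Let $I$ and $I'$ be second-class customers entering at $z=(k,r)$ and $z'=(k',r')$, each equal to $0$ before its entry. Take them conditionally independent given $Y$, and put $\tilde Y=Y+e_I+e_{I'}$. Then

$$E|\tilde Y(H)|=F^z+F^{z'}-F.$$

The process $\tilde Y$ has the rates of the network with both arrivals added, except when $I=I'=i\ge1$. Node $i$ then has the excess service rate $\delta_i(Y_i)-\delta_i(Y_i+1)$. By Hypothesis 2.1 and Lemma 2.2,

$$\kappa_i(t)\triangleq-\big[\delta_i(Y_i(t))-\delta_i(Y_i(t)+1)\big]\,D_if_t(Y(t)+2e_i)$$

is non-negative and bounded. At time $\max(r,r')$, the mean of $f_t(\tilde Y(t))$ is $F^{zz'}$. Dynkin's formula from that time to $H$ gives

$$F^{zz'}-F^z-F^{z'}+F=E\int_0^H\sum_{i\ge1}\kappa_i(t)\mathbf 1\{I(t)=I'(t)=i\}\,dt.$$

Let $\eta_i(t,z)=P[I(t)=i\mid Y]$. By conditional independence and (2.5),

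$$\frac{d^2F}{d\theta^2}=E\int_0^H\sum_{i\ge1}\kappa_i(t)\Big[\int b(z)\eta_i(t,z)\,dz\Big]^2dt\ge0,$$

which proves the lemma.

It is convenient to describe a schedule by its mean input over the last $s$ units of time,

$$\alpha_k(s)\triangleq\int_{H-s}^Ha_k(t)\,dt,\qquad 0\le s\le H. \tag{2.6}$$

**Corollary 2.4.** Let $\lambda$ be a constant schedule. There are probability measures $\sigma_k$ on $[0,H]$, with means $\bar s_k>0$, such that every schedule $a$ satisfies

$$F(a)\ge F(\lambda)+\sum_k\Big[\int\alpha_k\,d\sigma_k-\lambda_k\bar s_k\Big]. \tag{2.7}$$

Moreover, $F(\lambda)\to\Lambda(\lambda)$ as $H\to\infty$, and

$$\Lambda(\theta\lambda)\le\theta\Lambda(\lambda),\qquad 0<\theta\le1. \tag{2.8}$$

*Proof.* Compute $\gamma_k$ for the schedule $\lambda$. Convexity and (2.5) give

$$F(a)\ge F(\lambda)+\sum_k\int_0^H(a_k(t)-\lambda_k)\gamma_k(t)\,dt.$$

By Lemma 2.2 we may define $\sigma_k$ by $\sigma_k(s,H]=\gamma_k(H-s)$ for $0\le s<H$. This yields (2.7).

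If the network has a stationary distribution, $Y(H)$ converges to it in law, so $\liminf_HF(\lambda)\ge\Lambda(\lambda)$. On the other hand, $f_0(0)\le f_0(x)$ by (2.4), and averaging over the stationary distribution gives $F(\lambda)\le\Lambda(\lambda)$. If there is no stationary distribution, $|Y(H)|\to\infty$ in probability. This proves the limit. Finally, (2.8) follows from it by convexity, since $F(0)=0$.

The principal result of this section bounds the lower tail of the population in terms of the mean under a slightly thinned input. Its proof uses Herbst's entropy argument (see [13], and [21] for functionals of a Poisson process). The difficulty is that a customer may undergo arbitrarily many random services. We therefore account for entropy customer by customer, and show that a whole journey can be charged to the moment of entry.

**Theorem 2.5.** Under Hypothesis 2.1, for every schedule $a$ and every $\varepsilon>0$,

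$$Ee^{-\varepsilon|Y(H)|}\le\exp\{-\varepsilon F(e^{-\varepsilon}a)\}. \tag{2.9}$$

*Proof.* The process $Z(t)\triangleq\psi_t(Y(t))$ is a martingale with values in $(0,1]$. Let

$$\Phi(z,w)\triangleq z\log(z/w)-z+w\ge0.$$

Since $Z$ has zero drift, Dynkin's formula gives

$$E[Z(H)\log Z(H)]-Z(0)\log Z(0)=E\sum_{t\le H}\Phi(Z(t),Z(t-)), \tag{2.10}$$

the sum being over the jumps of $Y$.

Label the customers, and at each service completion choose the one who moves uniformly from those at the node. This does not alter the law of $Y$. Each jump in (2.10) now belongs to one customer.

Fix the $n$th customer, on the event that its arrival time $\tau$ is at most $H$. Let $i(t)$ be its position, and put

$$y(t)=Y(t)-e_{i(t)},\qquad W(t)=\psi_t(y(t)),\qquad \tau\le t\le H.$$

Then $W(\tau)=Z(\tau-)$, and (2.4) gives $Z\le W\le e^\varepsilon Z$. The process $y$ has the usual rates, except at the node $i=i(t)$. There its service rate is

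$$\mu_i(y_i+1)\frac{y_i}{y_i+1}\le\mu_i(y_i).$$

By (2.2) and (2.3), the drift of $W$ is therefore non-positive.

Consider the jointly convex function

$$\Gamma(z,w)\triangleq\Phi(z,w)-(1-e^{-\varepsilon})(w-z).$$

On the region $z\le w\le e^\varepsilon z$ we have $\partial_w\Gamma=e^{-\varepsilon}-z/w\le0$. Since $\Gamma(z,z)=0$, also $\Gamma\le0$ there.

The drift of $\Gamma(Z,W)$ has three parts. The first is $\partial_z\Gamma$ times the drift of $Z$, and vanishes. The second is $\partial_w\Gamma$ times the drift of $W$, and is non-negative. The third is the sum, over possible transitions, of the rate times the remainder in the first-order expansion of $\Gamma$. Every remainder is non-negative by convexity. When the fixed customer moves, $W$ is unchanged, and the remainder is exactly $\Phi(Z(t),Z(t-))$.

It follows that the service jumps of this customer contribute to (2.10), conditionally on the history through $\tau$, at most

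$$E[\Gamma(Z(H),W(H))\mid\mathscr F_\tau]-\Gamma(Z(\tau),W(\tau))\le-\Gamma(Z(\tau),Z(\tau-)).$$

Its arrival contributes $\Phi(Z(\tau),Z(\tau-))$. By the definition of $\Gamma$, the two contributions together are at most $(1-e^{-\varepsilon})[Z(\tau-)-Z(\tau)]$. Summing over customers, we find that (2.10) is at most

$$\varepsilon E\int_0^H\sum_ka_k(t)\,(\psi_t-S_k\psi_t)(Y(t))\,dt. \tag{2.11}$$

Now let $M(\varepsilon,\theta)$ denote $Ee^{-\varepsilon|Y(H)|}$ under the schedule $\theta a$, and apply the above to that schedule. The left side of (2.10) is $\varepsilon\partial_\varepsilon M-M\log M$. By the first formula of (2.5), the quantity (2.11) is $-\varepsilon\theta\partial_\theta M$. Hence $\Psi\triangleq-\log M$ satisfies

$$\Psi\le\varepsilon\,\partial_\varepsilon\Psi+\varepsilon\theta\,\partial_\theta\Psi. \tag{2.12}$$

For any $\theta_0>0$, this says that $s^{-1}\Psi(s,\theta_0e^s)$ is non-decreasing in $s>0$. Its limit as $s\downarrow0$ is $F(\theta_0a)$. Taking $\theta_0=e^{-\varepsilon}$ and $s=\varepsilon$ completes the proof.

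## 3. Causal policies

We now compare an arbitrary causal policy with a Poisson policy. The first step carries Theorem 2.5 over to the controlled network. Say that the admissions *dominate* a schedule $a$ at time $T\ge H$ if, in the notation (2.6),

$$A_k(T-s,T]\ge\alpha_k(s)\qquad\text{for all }k\text{ and all }0\le s\le H. \tag{3.1}$$

Denote this event by $\mathscr D(T,a)$.

**Lemma 3.1.** For every causal policy, every fixed $T\ge H$, every schedule $a$ and every $\varepsilon>0$,

$$E\big[e^{-\varepsilon|X(T)|};\,\mathscr D(T,a)\big]\le\exp\{m-\varepsilon F(e^{-2\varepsilon}a)\}. \tag{3.2}$$

*Proof.* Shift time so that $[T-H,T]$ becomes $[0,H]$. Adjoin independent Poisson processes $B_k$ of rates $e^{-\varepsilon}a_k(t)$, independent also of the controlled network. Let $Q_k$ be a counter that starts at zero and increases by one at each point of $B_k$. At each admission through gate $k$ it decreases by one, if positive. The counters have no effect on the network.

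Take $\psi_t$ for the schedule $e^{-\varepsilon}a$. The operators $S_k$ commute, and we write $S^Q=S_1^{Q_1}\cdots S_m^{Q_m}$. We claim that

$$Z(t)\triangleq(S^{Q(t)}\psi_t)(X(t))$$

is a supermartingale.

At an admission through gate $k$ with $Q_k\ge1$, the conditional mean of $Z$ is unchanged, because the new customer replaces one factor $S_k$. If $Q_k=0$, then $Z$ cannot increase, by (2.4).

By (2.2), the drift due to the passage of time, the services and the $B_k$ is $(\mathscr GS^Q\psi_t-S^Q\mathscr G\psi_t)(X)$. Write $S^Q\psi_t(x)=E\psi_t(x+U)$, where the random vector $U\ge0$ records the entry nodes of the added customers. At $X=x$ the drift equals

$$E\sum_i[\mu_i(x_i)-\mu_i(x_i+U_i)]\,D_i\psi_t(x+U),$$

which is non-positive by (2.3). This proves the claim. Since $Z(0)\le\psi_0(0)$, Theorem 2.5 now gives

$$Ee^{-\varepsilon(|X(H)|+|Q(H)|)}\le\exp\{-\varepsilon F(e^{-2\varepsilon}a)\}. \tag{3.3}$$

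On the event (3.1),

$$Q_k(H)=\sup_{0\le s\le H}\{B_k(H-s,H]-A_k(H-s,H]\}\le Q_k^*,$$

where $Q_k^*\triangleq\sup_{0\le s\le H}\{B_k(H-s,H]-\alpha_k(s)\}$. Because $1-e^{-\varepsilon}\le\varepsilon$, the process $\exp\{\varepsilon B_k(H-s,H]-\varepsilon\alpha_k(s)\}$ is a supermartingale in $s$. Hence $P[Q_k^*>y]\le e^{-\varepsilon y}$ and $EQ_k^*\le1/\varepsilon$. Jensen's inequality gives $Ee^{-\varepsilon|Q^*|}\ge e^{-m}$. As $Q^*$ is independent of the controlled network, (3.2) follows from (3.3).

To use the lemma, we need a short list of schedules, one of which is dominated by the admissions and accounts for nearly all of them. A fixed grid of times will not do, since $H$ may span any number of relevant time scales. Instead we use the fact that ergodic averages fluctuate only a limited number of times over all scales together.

**Theorem 3.2.** Let $\zeta_1,\zeta_2,\dots$ be a stationary non-negative sequence with mean one, and put $\bar\zeta_j=j^{-1}(\zeta_1+\dots+\zeta_j)$. For $0<y<y'$, the expected number of passages of $\{\bar\zeta_j\}$ from $[0,y]$ to $[y',\infty)$ is at most $1/(y'-y)$. Also, $P[\sup_j\bar\zeta_j>y]\le1/y$.

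*Proof.* The first statement is Bishop's upcrossing inequality [6], [7]. The second is the maximal ergodic inequality.

**Lemma 3.3.** Let $\{\zeta_j\}$ be as in Theorem 3.2, let $(\nu_1,\dots,\nu_J)$ be a probability vector, and let $0<\varepsilon<1/10$. There exist a countable family of vectors $V^w\in\mathbb R_+^J$, weights $\pi(w)>0$ with $\sum_w\pi(w)\le1$, and an index $\omega$ determined by $\zeta_1,\dots,\zeta_J$, such that

$$V_j^\omega\le\bar\zeta_j\quad(1\le j\le J),\qquad E\sum_j\nu_jV_j^\omega\ge1-8\varepsilon,\qquad E\log\frac1{\pi(\omega)}\le\frac{13}{\varepsilon^2}. \tag{3.4}$$

*Proof.* Divide $[0,1)$ into consecutive half-open cells of lengths $\nu_1,\dots,\nu_J$, and let $\bar\zeta(v)$ equal $\bar\zeta_j$ on the $j$th cell. Put

$$y_l=(1+\varepsilon)^l-1,\qquad d_l=y_{l+1}-y_l=\varepsilon(1+\varepsilon)^l.$$

For $l\ge1$, an *interval of level $l$* is a maximal interval of $\{v:\bar\zeta(v)>y_l\}$ that contains a point where $\bar\zeta>y_{l+1}$. Let $c_l$ be the number of these intervals. Each one after the first requires an upcrossing of $[y_l,y_{l+1}]$, so Theorem 3.2 gives

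$$Ec_l\le\frac1{d_l}+\frac1{y_{l+1}}\le\frac2{d_l}. \tag{3.5}$$

There are finitely many intervals in all, and each one of level $l+1$ lies in one of level $l$. They therefore define a properly nested string of brackets, in which the depth of a pair is its level.

Let $G=\lceil\varepsilon^{-2}\rceil$ and $r_l=\lceil(1+\varepsilon)^l\rceil$. Insert $G+1$ bars in the string so that exactly $\lfloor Gv\rfloor$ bars precede the bracket of an endpoint $v$, and so that the string ends with a bar. Attach to each bracket of level $l$ the label

$$\lfloor Gr_lv\rfloor-r_l\lfloor Gv\rfloor\in\{0,\dots,r_l-1\}.$$

The labelled string is $\omega$. Give it the weight

$$\pi(\omega)=3^{-(G+1)}\prod_l(3r_l)^{-2c_l}.$$

Summing over the labels of a string of length $n$ gives at most $3^{-n}$. The strings use three symbols, and none is a prefix of another, since each ends at its $(G+1)$th bar. Thus $\sum_w\pi(w)\le1$ by Kraft's inequality. From (3.5) and $\log(3r_l)\le\log6+l\varepsilon$,

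$$E\log\frac1{\pi(\omega)}\le(G+1)\log3+\sum_{l\ge1}\frac{4(\log6+l\varepsilon)}{d_l}=(G+1)\log3+\frac{4(\log6+1+\varepsilon)}{\varepsilon^2}\le\frac{13}{\varepsilon^2}.$$

The labelled string determines $\lfloor Gr_lv\rfloor$ for each endpoint of level $l$. Shrink each interval $[v,v')$ of that level to the possibly empty interval

$$\Big[\frac{\lfloor Gr_lv\rfloor+1}{Gr_l},\ \frac{\lfloor Gr_lv'\rfloor}{Gr_l}\Big).$$

This removes a length of at most $2/(Gr_l)$. Let $V(v)$ be the sum of $d_{l-1}$ over the levels $l$ at which $v$ lies in a shrunken interval. Then $V$ is determined by $\omega$. Also $V\le\bar\zeta$, because $d_0+\dots+d_{l-1}=y_l$.

It remains to bound $V$ from below. If $y_n<\bar\zeta(v)\le y_{n+1}$ with $n\ge1$, then $v$ lies in intervals of levels $1,\dots,n-1$. Before shrinking, the sum defining $V(v)$ is therefore at least

$$y_{n-1}=\frac{1+y_{n+1}}{(1+\varepsilon)^2}-1\ge(1-2\varepsilon)(1+\bar\zeta(v))-1.$$

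The last expression is also a lower bound when $\bar\zeta(v)\le y_1$, since it is then negative. Its expected integral is $1-4\varepsilon$. By (3.5), shrinking reduces the expected integral by at most

$$\sum_{l\ge1}d_{l-1}\,\frac2{Gr_l}\,\frac2{d_l}\le4\varepsilon^2\sum_{l\ge1}(1+\varepsilon)^{-l}=4\varepsilon.$$

Take $V_j^\omega$ to be the average of $V$ over the $j$th cell, or zero if that cell is empty. Then (3.4) holds.

We can now prove the central result of the paper.

**Theorem 3.4.** Let Hypothesis 2.1 hold, and let $\boldsymbol u$ be any causal policy with $L(\boldsymbol u)<\infty$. Then, for $0<\varepsilon<1/10$,

$$\Lambda\big((1-10\varepsilon)R(\boldsymbol u)\big)\le L(\boldsymbol u)+14m\varepsilon^{-3}. \tag{3.6}$$

*Proof.* The vector $R=R(\boldsymbol u)$ is finite, because

$$\sum_kEA_k(0,t]\le E|X(t)|+\mu^*\int_0^tE|X(s)|\,ds$$

and $\liminf_tE|X(t)|\le L(\boldsymbol u)$. Put $\lambda=(1-10\varepsilon)R$. Fix $H$, and take $\sigma_k$ and $\bar s_k$ from Corollary 2.4. For $t>H$ let $\rho_k=t^{-1}EA_k(H,t]$, so that $\liminf_t\rho_k=R_k$.

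Call a gate *active* if $R_k>0$. Since $e^{-2\varepsilon}(1-8\varepsilon)>1-10\varepsilon$, we can choose an integer $J$ such that, with $h=H/J$,

$$e^{-2\varepsilon}(1-8\varepsilon)\rho_k(\bar s_k-2h)\ge\lambda_k\bar s_k \tag{3.7}$$

for every active gate and all sufficiently large $t$. Fix such a $t$. Let $T$ be uniform on $(H,t+H]$ and independent of the network.

We construct a random schedule dominated at time $T$. For inactive gates put $\alpha_k=0$. For an active gate $k$, retain only its admissions in $(H,t]$, and repeat them with period $t$. Call the resulting counting measure $A_k^\circ$. Since $T$ is uniform modulo $t$,

$$\zeta_j\triangleq(h\rho_k)^{-1}A_k^\circ(T-jh,\,T-(j-1)h],\qquad j\ge1,$$

is a stationary sequence with mean one. The measure $A_k^\circ$ vanishes on $(0,H]$ and on $(t,t+H]$, so it is at most $A_k$ on $(0,t+H]$. Consequently

$$jh\rho_k\bar\zeta_j\le A_k(T-jh,T],\qquad 1\le j\le J. \tag{3.8}$$

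Let $b_j$ be the $\sigma_k$-measure of $\{s:(\lfloor s/h\rfloor-1)^+=j\}$. Then $\sum_jjhb_j\ge\bar s_k-2h>0$. Apply Lemma 3.3 with $\nu_j$ proportional to $jb_j$, and call the resulting index $\omega_k$. Put

$$n_0=0,\qquad n_j=\max_{1\le i\le j}\,ih\rho_kV_i^{\omega_k}.$$

Define $\alpha_k$ by linear interpolation from $\alpha_k(0)=0$ and $\alpha_k((j+1)h)=n_j$ for $0\le j<J$. For $jh\le s\le(j+1)h$, (3.4) and (3.8) give

$$\alpha_k(s)\le n_j\le A_k(T-s,T].$$

In the other direction,

$$E\int\alpha_k\,d\sigma_k\ge\sum_jb_j\,jh\rho_k\,EV_j^{\omega_k}\ge(1-8\varepsilon)\rho_k(\bar s_k-2h). \tag{3.9}$$

Let $\omega$ now denote the list of the $\omega_k$, and let $\pi(\omega)$ be the product of their weights. The functions $\alpha_k$ define a schedule $a^\omega$ that depends only on $\omega$, and $\mathscr D(T,a^\omega)$ always occurs. By (2.7), (3.7) and (3.9),

$$EF(e^{-2\varepsilon}a^\omega)\ge F(\lambda). \tag{3.10}$$

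The left side is finite, being at most $\sum_kEA_k(0,t+H]$.

For each fixed $w$, the event $\{\omega=w\}$ is contained in $\mathscr D(T,a^w)$. Apply Lemma 3.1 conditionally on $T$, multiply by $\pi(w)\exp\{\varepsilon F(e^{-2\varepsilon}a^w)\}$, and sum over $w$. The result is

$$E\Big[\pi(\omega)\exp\big\{\varepsilon F(e^{-2\varepsilon}a^\omega)-\varepsilon|X(T)|\big\}\Big]\le e^m.$$

Jensen's inequality, (3.4) and (3.10) now yield

$$F(\lambda)\le E|X(T)|+\varepsilon^{-1}(m+13m\varepsilon^{-2})\le t^{-1}\int_H^{t+H}E|X(s)|\,ds+14m\varepsilon^{-3}.$$

Let $t\to\infty$, and then $H\to\infty$. By Corollary 2.4 we obtain (3.6), and the proof is complete.

**Corollary 3.5.** Let Hypothesis 2.1 hold, and suppose that $\eta\triangleq20(m/N)^{1/4}<1$. If a causal policy $\boldsymbol u$ satisfies the constraint (1.4), then the Poisson policy with rates $(1-\eta)R(\boldsymbol u)$ has stationary mean population at most $N$.

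*Proof.* Put $\kappa=(m/N)^{1/4}$ and $\varepsilon=3\kappa/2$. Then $\varepsilon<1/10$ and $14m\varepsilon^{-3}\le5\kappa N$, so that $\Lambda((1-15\kappa)R)\le(1+5\kappa)N$. Since $1-20\kappa\le(1-5\kappa)(1-15\kappa)$, inequality (2.8) gives

$$\Lambda((1-\eta)R)\le(1-5\kappa)(1+5\kappa)N\le N.$$

*Remark.* The controller may choose the gate as well as the time of each admission. It may also readmit a departing customer at once. Corollary 3.5 therefore covers dynamic routing among $m$ entry points. When $N/m$ is large, the region of throughput vectors attainable under (1.4) agrees, to within a factor near one, with the product-form region $\{\lambda:\Lambda(\lambda)\le N\}$.

## 4. Window flow control

We return to the flow control problem, and take $m=1$. Let $v_i$ be the mean number of visits of a customer to node $i$. Define

$$C_n\triangleq\sum_{|x|=n}\prod_i\frac{v_i^{x_i}}{\mu_i(1)\cdots\mu_i(x_i)},\qquad \varphi(n)\triangleq\frac{C_{n-1}}{C_n},\qquad\varphi(0)\triangleq0. \tag{4.1}$$

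The following facts are classical.

**Theorem 4.1.** If customers are admitted at an intensity $b(|x|)$, the stationary distribution $p(n)$ of the population is proportional to $C_nb(0)\cdots b(n-1)$, provided these numbers are summable and $b$ is bounded. The throughput is $\sum_np(n)\varphi(n)$. The policy that keeps exactly $n$ customers in the network, replacing each departure at once, has throughput $\varphi(n)$. Under Hypothesis 2.1, $\varphi$ is non-decreasing and concave.

*Proof.* See [11] for the product form, and [19] for the last statement.

The next lemma is a form of the restricted optimality of windows found in [12] and [15]. We include its short proof.

**Lemma 4.2.** If $0<\lambda<\beta$ and $\Lambda(\lambda)<\infty$, there is a window policy $\boldsymbol g$ with peak rate $\beta$ such that $L(\boldsymbol g)=\Lambda(\lambda)$ and $R(\boldsymbol g)\ge\lambda$.

*Proof.* The mean population under (1.5) is continuous in $n+\xi$. It is zero at the origin and tends to $\Lambda(\beta)$ as $n\to\infty$. By (2.8), $\Lambda(\beta)>\Lambda(\lambda)$. Hence some window policy has mean population $\Lambda(\lambda)$.

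Let $p'$ be its population distribution, and let $p$ be that of the Poisson policy. The ratio $p'(j)/p(j)$ is increasing for $j\le n$ and vanishes for $j>n+1$. Thus $\{j:p'(j)>p(j)\}$ is a non-empty interval $\{j_1,\dots,j_2\}$. Let $\ell$ be the affine function that agrees with $\varphi$ at $j_1$ and $j_2+1$. By concavity,

$$[p'(j)-p(j)]\,[\varphi(j)-\ell(j)]\ge0\qquad\text{for all }j.$$

The two distributions have the same mean, so the terms in $\ell$ cancel on summation. Therefore $\sum p'\varphi\ge\sum p\varphi=\lambda$.

**Theorem 4.3.** Let Hypothesis 2.1 hold, with $m=1$. Let $\boldsymbol u$ be any causal policy with $L(\boldsymbol u)\le N$, and let $\beta\ge R(\boldsymbol u)>0$. Then there is a window policy $\boldsymbol g$ with peak rate $\beta$ such that

$$L(\boldsymbol g)\le N,\qquad R(\boldsymbol g)\ge(1-20N^{-1/4})R(\boldsymbol u). \tag{4.2}$$

If $N$ is an integer, the policy that keeps exactly $N$ customers in the network also satisfies (4.2).

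*Proof.* We may assume that $\eta=20N^{-1/4}<1$. Put $\lambda=(1-\eta)R(\boldsymbol u)$. Corollary 3.5 gives $\Lambda(\lambda)\le N$, and Lemma 4.2 furnishes $\boldsymbol g$. For integer $N$, Jensen's inequality and Theorem 4.1 give $\lambda=\sum_np(n)\varphi(n)\le\varphi(N)$, where $p$ is the population distribution of the Poisson policy.

In the formulation of [5], the action is an admission intensity in $[0,\beta]$. Then $R(\boldsymbol u)\le\beta$ automatically, and the window policy of Theorem 4.3 is admissible in the same problem.

Next we constrain the mean delay. By Little's formula, a bound $\tau$ on the delay is expressed by

$$L(\boldsymbol u)\le\tau R(\boldsymbol u). \tag{4.3}$$

Let $\tau_0\triangleq\sum_iv_i/\mu_i(1)$ be the mean transit time through the empty network.

**Corollary 4.4.** Suppose that $m=1$, that every node has a finite or infinite number of identical exponential servers, and that $\tau>\tau_0$. Let $\boldsymbol u$ be a causal policy satisfying (4.3), with $0<R(\boldsymbol u)\le\beta<\infty$. Then some window policy $\boldsymbol g$ with peak rate $\beta$ satisfies (4.3) and

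$$R(\boldsymbol g)\ge\Big[1-\frac{40\tau}{\tau-\tau_0}\,\big(\tau R(\boldsymbol u)\big)^{-1/4}\Big]R(\boldsymbol u). \tag{4.4}$$

*Proof.* Write $R=R(\boldsymbol u)$ and $\eta=20(\tau R)^{-1/4}$. We may assume that $\theta\triangleq1-\eta>0$, since otherwise the window that admits nobody will serve.

The mean waiting time of an $M/M/s$ queue is convex in the arrival rate [14]. Hence the Poisson delay $d(\lambda)=\Lambda(\lambda)/\lambda$ is convex, with $d(0+)=\tau_0$. Corollary 3.5 with $N=\tau R$ gives $d(\theta R)\le\tau/\theta$. Taking $c=\theta(\tau-\tau_0)/(\tau-\theta\tau_0)\in(0,1)$, we obtain

$$d(c\theta R)\le(1-c)\tau_0+c\tau/\theta=\tau.$$

Lemma 4.2 with $\lambda=c\theta R$ then gives a window policy that satisfies (4.3) and has throughput at least $c\theta R$. Finally,

$$c\theta=\frac{(1-\eta)^2}{1+\eta\tau_0/(\tau-\tau_0)}\ge1-\frac{2\eta\tau}{\tau-\tau_0},$$

which is (4.4).

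Thus, if the permitted delay exceeds $\tau_0$ by a fixed proportion, windows become optimal in these networks as the product of throughput and delay grows. Our last example marks the limits of the preceding results.

**Example 4.5.** Let $N\ge2$ be an integer. A single server of rate one is followed by an infinite-server station with mean service time $N-1$. The causal policy that admits a customer whenever the first node is empty has $R=1$ and $L=N$.

By Theorem 4.1, every window policy satisfying (1.4) has throughput at most $\varphi(N)$. Here $C_n=\sum_{j\le n}(N-1)^j/j!$, so that

$$\frac1{1-\varphi(N)}=\sum_{j=0}^N\frac{N!}{(N-j)!\,(N-1)^j}\le4\sum_{j\ge0}e^{-j(j-1)/(2N)}\le4\Big(2+\sqrt{\pi N/2}\Big)\le11\sqrt N.$$

The first inequality uses $(N/(N-1))^N\le4$. Over all networks satisfying Hypothesis 2.1, the worst relative loss of the best window under (1.4) therefore lies between

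$$\tfrac1{11}N^{-1/2}\qquad\text{and}\qquad20N^{-1/4}.$$

In the same network $\tau_0=N$, and the causal policy meets (4.3) with $\tau=\tau_0$. On the other hand, $\varphi(1)=1/N$ and $\varphi(2)<2/N$, so concavity gives $\varphi(n)<n/N$ for all $n\ge2$. A window policy can thus meet this delay bound only by never holding two customers, and its throughput is then at most $1/N$. Some margin between $\tau$ and $\tau_0$ is therefore essential in Corollary 4.4.

Finally, take $m$ disjoint copies of the network, each with its own gate and with $n=N/m\ge2$ in place of $N$. The causal policy attains unit throughput at every gate, with total population $N$. Poisson input at rate $\theta$ per gate has mean population $m[\theta/(1-\theta)+\theta(n-1)]$. This is at most $N$ only if

$$1-\theta\ge\frac1{1+\sqrt{N/m}}.$$

Hence the loss in Corollary 3.5 can vanish uniformly over networks only when $N/m\to\infty$, which is the condition under which it has been shown to do so.
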